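# SPAR: Profile-Aware Algorithms for Carbon-Aware Resource Scaling with Tight Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A carbon-aware scheduler scales a job up when electricity is clean and down when it is dirty, subject to a deadline. It does not know future carbon intensity, but it does know the job's *scaling profile*, the concave map from resources to throughput. Existing competitive analyses keep only two derivative bounds from this profile. We ask how the profile itself determines the best competitive ratio.

We propose SPAR and express its competitive ratio as the root of one explicit equation. For known job lengths and long deadlines, this ratio is within a factor $e$ of optimal for every profile. It is asymptotically optimal for every profile as the range $\theta$ of carbon intensities grows, even among randomized algorithms. The optimum is $\Theta(\sqrt\theta)$ under a rate limit, $(\frac12+o(1))\sqrt{\theta\ln\theta}$ under Amdahl's law, $\theta^{e/(e+1)+o(1)}$ under logarithmic speedup, and $(1+o(1))\theta/\ln^2\theta$ under quadratic resource use. It never exceeds $(\theta-1)/\ln\theta$. If the job length is known only within a factor $\rho>1$, a ratio of $o(\theta)$ is possible exactly when the speedup is unbounded. For quadratic resource use, this uncertainty multiplies the optimal deterministic ratio by $(1+\ln\rho)^2+o(1)$.

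## 1 Introduction

The carbon intensity of grid electricity varies over time, and many batch jobs can change their resource allocation while running. Concentrating work in clean periods can therefore reduce emissions. Parallel execution has diminishing returns, however, so concentrating work also wastes energy. The scaling profile $h$ describes this trade-off.

Hanafy et al. [4] solve the resulting problem offline. Lechowicz et al. [5] treat it as online conversion with convex costs. Bostandoost et al. [1] add unknown job lengths, obtaining the problem OCSU, and design the learning-augmented algorithm LACS for it. In OCSU, running at speed $x$ emits carbon in proportion to $\mathrm{CI}_t\cdot h^{-1}(x)$. The profile is known, and only the scalar intensity $\mathrm{CI}_t$ arrives online.

The analyses in [1, 5] do not use this product structure. They allow arbitrary convex costs with derivatives in $[L,U]$ and give bounds in terms of $U/L$. This ratio combines the volatility of the grid with the inefficiency of the job at its highest speed. Five of the six profiles evaluated in [1] have the form $h^{-1}(x)=x+ax^2$ with $a>0$, for which $U/L$ is infinite unless the speed is capped. Such bounds cannot tell us which jobs are intrinsically hard to schedule.

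**Contributions.** We determine how the optimal competitive ratio depends on the profile.

1. *One formula for all profiles.* For known job lengths, SPAR attains a ratio $\alpha_h(\theta)$ defined by a scalar equation (Theorem 4.1). We prove a lower bound that matches it within a factor $e$ always, and within $1+o(1)$ as $\theta\to\infty$ (Theorem 4.2). The growth rates range from $\sqrt\theta$ to nearly $\theta/\ln\theta$, and Amdahl's law is a borderline case at which the square-root rate fails (Section 5).
2. *The cost of unknown job lengths.* We characterize the profiles that still admit a sublinear ratio (Theorem 4.3). For polynomial resource use, we find the optimal deterministic ratio and the optimal consistency–robustness trade-off, including leading constants (Theorem 4.4 and Corollary 4.5).

## 2 Problem Statement

A job of length $c\in[1,\rho]$ must finish by time $T$. The carbon intensity $p(t)\in[1,\theta]$, where $\theta>1$, is piecewise constant and is revealed at time $t$. The scheduler chooses a speed $x(t)\ge0$ and learns $c$ only on completion. Thus $\rho=1$ is the case of known length. The offline problem is

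$$
\mathrm{OPT}=\min_x\int_0^T p(t)f(x(t))\,dt\qquad\text{s.t.}\qquad\int_0^T x(t)\,dt\ge c .
$$

**Details of the cost function.** Allocating $s$ resources gives speed $h(s)$. We write $f(x)=\min\{s:h(s)\ge x\}$ for the inverse, with $f(x)=\infty$ if speed $x$ is unattainable. A rate limit $d$ is modeled by replacing $h$ with $\min\{h,d\}$.

**Assumptions.**

- *Assumption 1.* The profile is fixed, concave and nondecreasing, with $h(0)=0$, $h'(0)=1$ and $h(s)/s\to0$ as $s\to\infty$. Here $h'$ is the right derivative. Hence $f$ is convex, $f(x)\ge x$, and $\mathrm{OPT}\ge c$.
- *Assumption 2.* The scheduler knows $h$, $\theta$, $\rho$ and $T$.
- *Assumption 3.* As in [1], the deadline leaves ample slack. We formalize this by letting $T\to\infty$.
- *Assumption 4.* Time is continuous and switching is free. Section 4 explains how our main upper bound extends to time slots and switching emissions.

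**Competitive analysis.** An algorithm is *$r$-competitive* if it always meets the deadline and $\mathrm{ALG}\le r\,\mathrm{OPT}$ on every input. For randomized algorithms, ALG is the expected cost against an oblivious adversary.

**Definition 2.1.** $\mathrm{CR}(h,\theta,\rho)$ is the limit superior, as $T\to\infty$, of the infimum of the ratios of deterministic algorithms.

Rescaling the argument or the value of $h$ only changes the units of time and cost, so it does not change CR. Asymptotic statements refer to $\theta\to\infty$ with $h$ and $\rho$ fixed.

**Learning-augmented algorithms.** Given a prediction $\hat c\in[1,\rho]$, an algorithm's *consistency* is its ratio on inputs with $c=\hat c$. Its *robustness* is its ratio on all inputs [10].

## 3 Algorithm Descriptions

This section describes SPAR (**S**caling-**P**rofile-**A**ware **R**esource scaling) for $c=1$.

### 3.1 Algorithmic Background

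The offline optimum runs at the speed at which marginal emissions reach a common threshold [4]. For $\lambda\ge0$, let

$$
\pi(\lambda)=\max_{x\ge0}\{\lambda x-f(x)\}=\max_{s\ge0}\{\lambda h(s)-s\},
$$

and let $X(\lambda)$ be the smallest maximizing $x$. At intensity $p$, threshold $\lambda$ prescribes speed $X(\lambda/p)$. We use three standard facts from convex analysis.

- **(F1)** $X$ is nondecreasing, zero on $[0,1]$, positive on $(1,\infty)$, and tends to $\sup h$. Moreover, $\pi(\lambda)=\int_0^\lambda X$.
- **(F2)** $pf(x)\ge\lambda x-p\pi(\lambda/p)$, with equality at $x=X(\lambda/p)$.
- **(F3)** If $h(s)<X(\lambda)$, then $h'(s)\ge1/\lambda$.

The correct threshold is not known online. In one-way trading, this is handled by averaging over thresholds [3]. We do the same, but give each threshold its own deadline rule and derive the weights from the profile.

### 3.2 SPAR: Averaging Threshold Policies

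**Threshold policies.** Suppose $TX(\lambda)\ge1$. Policy $\lambda$ runs a virtual unit job at speed $X(\lambda/p(t))$ until it finishes or its remaining work equals $(T-t)X(\lambda)$. In the second case it enters *compulsory execution* and runs at speed $X(\lambda)$ until $T$. Let $v_\lambda(t)$ be its speed, so that $\int_0^T v_\lambda=1$.

In [1, 5], compulsory execution uses all available resources. Here each policy uses the speed it would choose on the cleanest grid, and policies with lower thresholds start earlier.

**Definition 3.1.** For $\varepsilon>0$ and $b\ge1$, let

$$
m_{\varepsilon,b}(\lambda)=\varepsilon\,h'\big(\varepsilon(\pi(\lambda)-\pi(b))\big)\quad\text{for }\lambda>b,
$$

and let $m_{\varepsilon,b}(\lambda)=0$ otherwise. Define

$$
F_{\varepsilon,b}(p)=\int_0^p m_{\varepsilon,b}(\lambda)\,d\lambda,\qquad
J_b(\varepsilon)=\int_0^\infty\big(1-F_{\varepsilon,b}(p)\big)^+dp .
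$$

We omit $b$ when $b=1$. The *profile ratio* $\alpha_h(\theta)$ is the unique solution of

$$
\boxed{\ \alpha=J\!\left(\frac{\alpha}{\theta-1}\right).\ }\tag{1}
$$

Lemma A.1 shows that this solution exists and that $F_{\varepsilon,b}$ reaches $1$.

> **Algorithm 1: SPAR**
> 1. Set $\varepsilon=\alpha_h(\theta)/(\theta-1)$ and $b=\inf\{\lambda:TX(\lambda)\ge1\}$.
> 2. Let $P$ be the first point with $F_{\varepsilon,b}(P)=1$. Let $\mu$ be the probability measure with density $m_{\varepsilon,b}$ on $(b,P)$.
> 3. At time $t$, observe $p(t)$ and run at speed $x(t)=\int v_\lambda(t)\,d\mu(\lambda)$.

To see where the weights come from, take $b=1$ and suppose the grid is so dirty that only compulsory execution takes place. If it involves the policies below $\Lambda$, then SPAR uses $\varepsilon\pi(\Lambda)$ resources. Meanwhile, the lowest offline cost that is still possible rises at rate $\pi(\Lambda)$. Compulsory emissions can therefore be charged to the growth of the optimum.

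## 4 Theoretical Results

We state and discuss the results here. All proofs are in Appendix A.

**Competitive analysis for known job lengths.**

**Theorem 4.1.** *Let $\rho=1$ and $T>1/\sup h$. SPAR meets the deadline, and its competitive ratio is at most*

$$
\alpha_h(\theta)+\varepsilon(b-1)\big(1+be^{1/\varepsilon}\big).
$$

*Since $b\to1$ as $T\to\infty$, it follows that $\mathrm{CR}(h,\theta,1)\le\alpha_h(\theta)$.*

This guarantee extends to the slotted model of [1], with switching emissions $\beta|x_t-x_{t-1}|$. In each slot, play SPAR's average speed over that slot, which can be computed once the slot's intensity is revealed. By Jensen's inequality, execution emissions do not increase. Switching adds at most $2\beta\sum_tx_t\le2\beta\,\mathrm{OPT}$. The ratio thus grows by at most $2\beta$, which is $2\beta/L$ in the units of [1].

**Theorem 4.2.** *Let $\rho=1$. Suppose that for arbitrarily large $T$ there is an $r$-competitive algorithm, possibly randomized. Then $r\ge\alpha_h(\theta)/e$. Moreover, for every fixed profile, $r\ge(1-o(1))\,\alpha_h(\theta)$ as $\theta\to\infty$.*

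Thus $\mathrm{CR}(h,\theta,1)\sim\alpha_h(\theta)$ for every profile, with no smoothness assumption.

**Competitive analysis for unknown job lengths.** Running at the constant speed $\rho/T$ ignores carbon intensity and has ratio at most $\theta$ in the limit $T\to\infty$. The next theorem says when a scheduler can improve on this by more than a constant factor.

**Theorem 4.3.** *Fix $\rho>1$. If $h$ is unbounded, then $\mathrm{CR}(h,\theta,\rho)=o(\theta)$. If $h$ is bounded, then $\mathrm{CR}(h,\theta,\rho)=\Theta(\theta)$, and the lower bound also holds for randomized algorithms.*

The lower bound uses a trace that becomes clean during compulsory execution. The proof of [1, Theorem 4.1] bounds OPT using the intensities seen before that phase. Its guarantee, which is $O(\sqrt\theta)$ for a rate-limited linear profile with $\beta=0$, therefore does not extend to such traces.

For polynomial resource use we obtain sharp constants. We allow a different tolerance $k(c)$ for each length, which also covers predictions.

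**Theorem 4.4.** *Let $f(x)=x+ax^\gamma$ with $a>0$ and $q=\gamma-1>0$. Fix $\rho\ge1$ and a bounded function $k:[1,\rho]\to[1,\infty)$. Put*

$$
\phi(w)=\inf\{c\,k(c):\max(1,w)\le c\le\rho\},\qquad\Psi=\int_0^\rho\frac{dw}{\phi(w)} .
$$

*For long deadlines, the infimum of the $r$ for which a deterministic algorithm guarantees $\mathrm{ALG}\le r\,k(c)^\gamma\,\mathrm{OPT}$ is*

$$
(1+o(1))\;q^q\,\theta\left(\frac{\Psi}{\ln\theta}\right)^{\gamma}.
$$

*In particular, $\mathrm{CR}(h,\theta,\rho)\sim q^q\,\theta\,\big((1+\ln\rho)/\ln\theta\big)^\gamma$.*

**Consistency and robustness.**

**Corollary 4.5.** *For these profiles, fix $\hat c$ and $1\le A\le B$. A deterministic algorithm can be $(A^\gamma+o(1))\alpha_h(\theta)$-consistent and $(B^\gamma+o(1))\alpha_h(\theta)$-robust if and only if*

$$
\frac1A+\frac1B\ln\frac{\rho}{\min\{\hat c,\,B/A\}}\le1 .
$$

## 5 Effect of Scaling Profiles

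We now evaluate (1) analytically for specific profiles.

**Corollary 5.1.** *For known job lengths, the optimal ratios are as follows.*

| Profile | $\mathrm{CR}(h,\theta,1)$ |
|---|---|
| $d=\sup h<\infty$ and $I=d^{-2}\int_0^df<\infty$ | $\sim\sqrt{I\theta}$ |
| Amdahl's law, $h(s)=s/(1+s)$ | $\sim\frac12\sqrt{\theta\ln\theta}$ |
| $h(s)=1-(1+s/\nu)^{-\nu}$, $0<\nu<1$ | $\Theta(\theta^{2/(3+\nu)})$ |
| $h(s)=\ln(1+s)$ | $\theta^{e/(e+1)+o(1)}$ |
| $f(x)=x+ax^\gamma$, $a>0$, $\gamma>1$ | $\sim(\gamma-1)^{\gamma-1}\theta/\ln^\gamma\theta$ |

The first row covers all rate-limited profiles. For these, the ratio stated in [5] with $\beta=0$ is asymptotically $\sqrt{\theta f'(d^-)/2}$. We have $I<f'(d^-)/2$ unless $f$ is linear. For $f(x)=x+ax^2$, the constant under the root falls from $\frac12+ad$ to $\frac12+\frac{ad}3$.

The second row holds for every serial fraction in $(0,1)$, since all such Amdahl curves agree up to units.

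For the quadratic profiles of [1] without a rate limit, (1) has a simple form. For $a=1$, we have $\pi(\lambda)=(\lambda-1)^2/4$ and $m_\varepsilon(\lambda)=\varepsilon/\sqrt{1+\varepsilon(\lambda-1)^2}$ on $\lambda>1$. Integration gives $J(\varepsilon)=\cosh(\varepsilon^{-1/2})$. The weights do not depend on $a$, so for every $a>0$,

$$
\alpha=\cosh\sqrt{(\theta-1)/\alpha}.
$$

At $\theta=10$ this gives $\alpha<3$, although $U/L$ is infinite.

**Corollary 5.2.** *For every $\theta>1$,*

$$
\frac{\theta}{1+\ln\theta}\le\sup_h\mathrm{CR}(h,\theta,1)\le\frac{\theta-1}{\ln\theta}.
$$

The lower bound comes from $f(x)=x+x^{1+q}$ as $q\to0$. Jobs that scale almost perfectly are thus essentially the hardest. The offline optimum can exploit even a very brief clean period just before the deadline, but waiting for such a period carries a growing efficiency penalty.

## 6 Related Work

The closest work is LACS [1], whose cost model we use, together with RORO [5] and CarbonScaler [4].

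| Work | Intensity | Job length | Use of the profile in the analysis |
|---|---|---|---|
| CarbonScaler [4] | forecast | known | whole profile, offline |
| RORO [5] | online | known | through $U/L$ |
| LACS [1] | online | unknown | through $U/L$ |
| This work | online | known or unknown | whole profile, with lower bounds |

Mixtures of thresholds and monotone price sequences come from one-way trading [3]. The rate $\sqrt{\theta/2}$ for linear minimization appears in [9]. Extensions treat concave revenues [7, 12], known horizons with rate limits and linear revenues [14], and storage with online demand [6]. Ratios tailored to a given convex cost are known in online selection and allocation [11, 13]. There the cost applies to the cumulative allocation, whereas ours applies to the speed and matters because of the deadline.

Buchbinder et al. [2] maximize throughput under a power budget and adversarial channel gains. Classical speed scaling [15] has online job arrivals and a fixed energy price. Accelerating as a job of unknown length progresses, as we do for Theorem 4.4, is an idea used by Lorch and Smith [8] in a stochastic setting.

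## 7 Conclusion

The scaling profile determines the growth rate of the optimal competitive ratio, and for known job lengths equation (1) gives this ratio asymptotically for every profile. We have not determined the exact optimum at finite $\theta$, or sharp constants for unknown lengths beyond polynomial resource use. Our lower bounds allow the intensity to change quickly relative to the job's running time, so coarse time slots may permit smaller ratios. We have not evaluated SPAR on real traces.

## References

1. R. Bostandoost, A. Lechowicz, W. A. Hanafy, N. Bashir, P. Shenoy, M. Hajiesmaili. LACS: Learning-augmented algorithms for carbon-aware resource scaling with uncertain demand. *e-Energy*, 2024.
2. N. Buchbinder, L. Lewin-Eytan, I. Menache, J. Naor, A. Orda. Dynamic power allocation under arbitrary varying channels—an online approach. *IEEE/ACM Trans. Netw.* 20(2), 2012.
3. R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30(1), 2001.
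4. W. A. Hanafy, Q. Liang, N. Bashir, D. Irwin, P. Shenoy. CarbonScaler: Leveraging cloud workload elasticity for optimizing carbon-efficiency. *POMACS* 7(3), 2023.
5. A. Lechowicz et al. Online conversion with switching costs: Robust and learning-augmented algorithms. *SIGMETRICS*, 2024.
6. A. Lechowicz et al. Online smoothed demand management. arXiv:2511.18554.
7. Q. Lin et al. Competitive online optimization under inventory constraints. arXiv:1901.09161.
8. J. R. Lorch, A. J. Smith. Improving dynamic voltage scaling algorithms with PACE. *SIGMETRICS*, 2001.
9. J. Lorenz, K. Panagiotou, A. Steger. Optimal algorithms for k-search with application in option pricing. *Algorithmica* 55(2), 2009.
10. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.
11. H. Sang, B. Sun, X. Tan. Beyond a single optimal design: A dynamical systems characterization of online allocation with convex costs. arXiv:2609.22651.
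12. B. Sun et al. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. *POMACS* 4(3), 2020.
13. X. Tan, S. Yu, R. Boutaba, A. Leon-Garcia. Threshold policies with tight guarantees for online selection with convex costs. arXiv:2310.06166.
14. Y. Wang et al. Knowing when to stop matters: A unified framework for online conversion under horizon uncertainty. arXiv:2502.03817.
15. F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. *FOCS*, 1995.

# Appendix

## A Deferred Proofs

### A.1 Properties of the Weights

For $p\ge1$ and $u>0$, let $\Lambda_p(u)=\sup\{\lambda\le p:uX(\lambda)<1\}$.

**Lemma A.1.**

1. *For $\lambda\ge b$, $\int_b^\lambda m_{\varepsilon,b}X=h(\varepsilon(\pi(\lambda)-\pi(b)))$.*
2. *If $\lambda>b$ and $F_{\varepsilon,b}(\lambda)<1$, then $m_{\varepsilon,b}(\lambda)\ge\varepsilon/\lambda$. Hence $F_{\varepsilon,b}$ reaches $1$ by $be^{1/\varepsilon}$.*
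3. *$F_{\varepsilon,b}\ge F_\varepsilon-\varepsilon(b-1)$, and $J_b(\varepsilon)\le J(\varepsilon)+\varepsilon(b-1)be^{1/\varepsilon}$.*
4. *$F_\varepsilon(p)=\int_0^\infty h(\varepsilon\pi(\Lambda_p(u)))\,du$.*
5. *$J$ is continuous and nonincreasing, and $1+\frac1{2\varepsilon}\le J(\varepsilon)\le\varepsilon(e^{1/\varepsilon}-1)$. Equation (1) has a unique solution, which satisfies $\sqrt{(\theta-1)/2}\le\alpha_h(\theta)\le(\theta-1)/\ln\theta$.*

*Proof.* Part 1 follows by substitution, using $\pi'=X$.

If $F_{\varepsilon,b}(\lambda)<1$, the left side of part 1 is less than $X(\lambda)$. Then (F3) gives part 2.

Since $h'$ is nonincreasing, $m_{\varepsilon,b}\ge m_\varepsilon$ on $(b,\infty)$. Also $m_\varepsilon\le\varepsilon$. Together with part 2, this gives part 3.

By part 1, the integrand in part 4 equals $\int_1^pm_\varepsilon(\lambda)X(\lambda)\mathbf 1[uX(\lambda)<1]\,d\lambda$. Integrating over $u$ gives part 4.

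Part 4 shows that $F_\varepsilon(p)$ is nondecreasing and concave in $\varepsilon$. So $J$ is nonincreasing, and it is continuous by dominated convergence. The bounds on $J$ follow from $\min\{1,\varepsilon\ln p\}\le F_\varepsilon(p)\le\varepsilon(p-1)$ for $p\ge1$. Hence (1) has a unique solution, and substituting $\varepsilon=\alpha/(\theta-1)$ gives the bounds on it. ∎

### A.2 Competitive Proof for SPAR

*Proof of Theorem 4.1.* Every policy in $(b,P)$ completes one unit of work at speed at most $X(P)$. Their average is therefore attainable and meets the deadline.

**Step 1: a lower bound on OPT.** For all $\lambda\ge0$, define

$$
S_t(\lambda)=\int_0^tX(\lambda/p(t'))\,dt',\qquad\ell_t(\lambda)=\big(1-S_t(\lambda)-(T-t)X(\lambda)\big)^+ .
$$

Call $\lambda$ *late* at time $t$ if $S_t(\lambda)+(T-t)X(\lambda)\le1$. The left side is nonincreasing in $t$ and nondecreasing in $\lambda$. So the late thresholds form a growing interval that contains $[0,1]$. For $t<T$, a policy $\lambda>b$ is in compulsory execution exactly when it is late.

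Let $\Lambda=\Lambda(t)$ be the smaller of $P$ and the supremum of this interval. Put

$$
\Delta(t)=\int_0^\Lambda\big(X(\lambda)-X(\lambda/p(t))\big)\,d\lambda=\pi(\Lambda)-p(t)\,\pi(\Lambda/p(t)).
$$

Then

$$
\int_0^T\Delta\,dt=\int_1^P(\ell_T-\ell_0)\,d\lambda\le\int_1^P(1-S_T(\lambda))^+d\lambda .
$$

By (F2), every $l\ge0$ satisfies

$$
\mathrm{OPT}\ge l-\int_0^Tp(t)\,\pi(l/p(t))\,dt=\int_0^l(1-S_T(\lambda))\,d\lambda .
$$

The function $S_T$ is nondecreasing and vanishes on $[0,1]$. Maximizing over $l\le P$ therefore gives

$$
\int_0^T\Delta\,dt\le\mathrm{OPT}-1.\tag{2}
$$

**Step 2: a pointwise bound on emissions.** Let $r=\max\{\varepsilon(\theta-1),\,J_b(\varepsilon)+\varepsilon(b-1)\}$. We claim that at every time $t<T$,

$$
pf(x)\le r\Delta+\int\lambda v_\lambda\,d\mu.\tag{3}
$$

Let $\mathcal R=\{\lambda\in(\Lambda,P):v_\lambda>0\}$, $\omega=\mu(\mathcal R)$ and $Q=\max\{\Lambda,p\}$. Every $\lambda\in\mathcal R$ has $v_\lambda=X(\lambda/p)$ and $\lambda>Q$. Write $x=y+z$, where

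$$
y=\int_0^\Lambda X\,d\mu,\qquad z=\int_{\mathcal R}v_\lambda\,d\mu .
$$

Parts 1 and 2 of Lemma A.1 give

$$
f(y)\le\varepsilon\big(\pi(\Lambda)-\pi(b)\big)^+\le\int_0^\Lambda\lambda v_\lambda\,d\mu .
$$

Consequently,

$$
pf(y)\le(p-1)\,\varepsilon\pi(\Lambda)+\int_0^\Lambda\lambda v_\lambda\,d\mu.\tag{4}
$$

Next, $y\le\bar y:=(1-\omega)X(\Lambda)$. Increments of a convex function are nondecreasing. Applying Jensen's inequality to $f(\bar y+z)$ and (F2) to $f(\bar y)$, we obtain

$$
\begin{aligned}
f(y+z)-f(y)&\le f(\bar y+z)-f(\bar y)\\
&\le(1-\omega)f(X(\Lambda))+\int_{\mathcal R}f(v_\lambda)\,d\mu-\big(\Lambda\bar y-\pi(\Lambda)\big)\\
&=\omega\pi(\Lambda)+\int_{\mathcal R}f(v_\lambda)\,d\mu .
\end{aligned}
$$

For $\lambda\in\mathcal R$, (F2) also gives

$$
pf(v_\lambda)=\lambda v_\lambda-p\pi(\lambda/p)\le\lambda v_\lambda-p\pi(\Lambda/p)=\lambda v_\lambda-\pi(\Lambda)+\Delta .
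$$

Combining these bounds with (4),

$$
pf(x)\le(\varepsilon+\omega)(p-1)\pi(\Lambda)+\omega\Delta+\int\lambda v_\lambda\,d\mu.\tag{5}
$$

We now show that $(p-1)\pi(\Lambda)\le(Q-1)\Delta$. If $p\ge\Lambda$, then $\Delta=\pi(\Lambda)$ and equality holds. Suppose $p<\Lambda$. The function

$$
p\mapsto\pi(\Lambda)-p\pi(\Lambda/p)=\pi(\Lambda)-\max_s\{\Lambda h(s)-ps\}
$$

is concave, equals $0$ at $p=1$, and equals $\pi(\Lambda)$ at $p=\Lambda$. Hence $\Delta\ge\frac{p-1}{\Lambda-1}\pi(\Lambda)$, as required.

The first two terms of (5) thus total at most $(\varepsilon(Q-1)+\omega Q)\Delta$. If $Q>P$, then $Q=p\le\theta$ and $\omega=0$, so this coefficient is at most $r$. If $Q\le P$, then Lemma A.1(2) gives

$$
J_b(\varepsilon)=\int\lambda\,d\mu\ge\varepsilon(Q-b)+\omega Q,
$$

so the coefficient is again at most $r$. This proves (3).

**Step 3: integration.** Integrating (3) over time and using (2) and $\int_0^T v_\lambda=1$,

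$$
\mathrm{ALG}\le r(\mathrm{OPT}-1)+J_b(\varepsilon)\le r\,\mathrm{OPT}.
$$

Since $\varepsilon(\theta-1)=J(\varepsilon)=\alpha_h(\theta)$, Lemma A.1(3) gives the stated bound on $r$. ∎

### A.3 Proof of the Lower Bound

For fixed $p\ge1$, let $G(u)=\int_0^p(1-uX(\lambda))^+d\lambda$. Then $G\le p$, $G(u)\to1$ as $u\to\infty$, and

$$
G(u)-G(u')=\int_u^{u'}\pi(\Lambda_p(v))\,dv\qquad(u\le u').\tag{6}
$$

There is also a $z\in[0,1]$ such that

$$
uf(z/u)+p(1-z)=G(u).\tag{7}
$$

Indeed, if $uX(p)\le1$, take $z=uX(p)$, so that both sides equal $p-u\pi(p)$. Otherwise, $1/u$ is a subgradient of $\pi$ at $\Lambda=\Lambda_p(u)$. Then $z=1$ gives $uf(1/u)=\Lambda-u\pi(\Lambda)=G(u)$.

**Lemma A.2.** *Under the hypothesis of Theorem 4.2, suppose $r\le\theta$ and let $\varepsilon=r/\theta$. Then*

$$
F_\varepsilon(\theta)\ge1-\varepsilon\qquad\text{and}\qquad1+\int_1^\infty\big(1-\varepsilon-F_\varepsilon(p)\big)^+dp\le r .
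$$

*Proof.* Replacing a randomized algorithm's speed by its mean preserves completion. By Jensen's inequality, it does not increase the cost. We may therefore assume that the algorithm is deterministic.

Fix $n$ and divide $[0,T]$ into blocks $0,\dots,n$ of length $\tau=T/(n+1)$. The *staircase trace* has intensity $p_i=\theta-i(\theta-1)/n$ in block $i$. Let $w_i$ be the algorithm's progress at the end of block $i$. Put $\eta=\tau f(1/\tau)$, which is at least $1$ and tends to $1$ as $T\to\infty$.

**Step 1: necessary progress.** Fix $i<n$, take $p=p_i$ in the definition of $G$, and let $u_i=(n-i)\tau$. Consider the trace that follows the staircase through block $i$ and then stays at $\theta$. Let $s(u)$ be the resources used on this trace at time $T-u$.

For any $u\in(0,u_i]$, the adversary could instead drop the intensity to $1$ from time $T-u$ onward. An offline schedule could then do $z$ work in that final period and $1-z$ work in block $i$, each at constant speed. By (7), this costs at most $\eta G(u)$. The algorithm cannot distinguish the two traces before $T-u$, so

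$$
\int_u^{u_i}s\le\varepsilon\eta\,G(u).
$$

Let $\sigma(u)=\varepsilon\pi(\Lambda_p(u))$. By (6),

$$
\int_u^{u_i}(s-\sigma)\le\varepsilon G(\tau)+\varepsilon(\eta-1)\theta=\varepsilon+o(1),\tag{8}
$$

uniformly in $u$ as $T\to\infty$.

Concavity gives $h(s)\le h(\sigma)+h'(\sigma)(s-\sigma)$. The function $h'(\sigma(u))$ is nondecreasing in $u$ and takes values in $[0,1]$. It is therefore an average of indicators of (possibly empty) intervals ending at $u_i$. By (8) and Lemma A.1(4),

$$
\int_0^{u_i}h(s)\le F_\varepsilon(p_i)+\varepsilon+o(1).
$$

Since the job must finish, $w_i\ge(1-\varepsilon-F_\varepsilon(p_i))^+-o(1)$.

**Step 2: the cost of this progress.** On the full staircase, $\mathrm{OPT}\le\eta$ and $w_n=1$. With $w_{-1}=0$,

$$
r\eta\ge\sum_{i=0}^np_i(w_i-w_{i-1})=1+\frac{\theta-1}n\sum_{i<n}w_i .
$$

Letting $T\to\infty$ and then $n\to\infty$ gives

$$
1+\int_1^\theta(1-\varepsilon-F_\varepsilon(p))^+dp\le r.\tag{9}
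$$

Suppose $F_\varepsilon(\theta)<1-\varepsilon$. Lemma A.1(2) then gives $1-\varepsilon-F_\varepsilon(p)>\varepsilon\ln(\theta/p)$ on $[1,\theta]$. Taking $p=1$ shows that $1>\varepsilon(1+\ln\theta)$. The left side of (9) then exceeds

$$
\varepsilon(1+\ln\theta)+\varepsilon(\theta-1-\ln\theta)=r,
$$

a contradiction. So $F_\varepsilon(\theta)\ge1-\varepsilon$, and the integrand of (9) vanishes beyond $\theta$. ∎

*Proof of Theorem 4.2.* Write $\alpha=\alpha_h(\theta)$. We may assume $r\le\alpha$, so $r<\theta$. Let $\varepsilon=r/\theta$.

For $p\ge\theta$, Lemmas A.2 and A.1(2) give $(1-F_\varepsilon(p))^+\le\varepsilon(1-\ln(p/\theta))^+$. Therefore

$$
\alpha=J\Big(\frac\alpha{\theta-1}\Big)\le J(\varepsilon)\le r+\varepsilon\theta+(e-2)\varepsilon\theta=er .
$$

Now let $\theta\to\infty$. By Lemma A.1(5) and the bound just proved, $\varepsilon\to0$ and $r\to\infty$. Fix $\delta\in(0,1)$. It suffices to prove

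$$
J((1+\delta)\varepsilon)\le r+O_{h,\delta}(1).\tag{10}
$$

Indeed, for large $\theta$ this gives $J\big((1+\delta)r/(\theta-1)\big)\le(1+\delta)r$, and hence $\alpha\le(1+\delta)r$.

**Case (i): $f(x)/x$ is unbounded on $(0,\sup h)$.** Choose $u_0>1/\sup h$ with $u_0f(1/u_0)\ge1+2/\delta$. Choose $\lambda_0$ with $u_0X(\lambda_0)>1$, and let $p\ge\lambda_0$. For $u\ge u_0$ we have $\Lambda_p(u)\le\lambda_0$. By (6) and the case $z=1$ of (7),

$$
\int_{u_0}^\infty\pi(\Lambda_p(u))\,du=u_0f(1/u_0)-1\ge2/\delta .
$$

For small $\varepsilon$, Lemma A.1(4) now gives

$$
F_{(1+\delta)\varepsilon}(p)-F_\varepsilon(p)\ge2\varepsilon\,h'(2\varepsilon\pi(\lambda_0))\ge\varepsilon .
$$

By Lemma A.2, $J((1+\delta)\varepsilon)\le\lambda_0+r$.

**Case (ii): $f(x)\le Cx$ on $(0,\sup h)$.** Since $h(s)/s\to0$, the supremum $d=\sup h$ is finite, and $h(Cd)=d$. Hence $\pi(p)\ge(p-C)d$. By Lemma A.1(1), $F_\varepsilon(p)\ge h(\varepsilon\pi(p))/d=1$ for $p\ge C+C/\varepsilon$. Lemma A.2 gives $J(\varepsilon)\le r+\varepsilon(C+C/\varepsilon)\le r+2C$.

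Both cases imply (10). ∎

### A.4 Proofs for Unknown Job Lengths

*Proof of Theorem 4.3.*

**Bounded profiles.** Let $d=\sup h$ and $u=(1+\rho)/(2d)$. Take intensity $\theta$ before time $T-u$ and $1$ afterward. When $c=\rho$, the algorithm must complete at least $(\rho-1)/2$ work before $T-u$. When $c=1$, it behaves identically until completion, so it pays at least $\theta\min\{1,(\rho-1)/2\}$. For a randomized algorithm this holds almost surely. Since $1/u<d$, the optimum for $c=1$ is at most the finite constant $uf(1/u)$. Constant speed gives the matching upper bound.

**Unbounded profiles.** Fix any $\varepsilon>0$. We first show that $F_\varepsilon(\infty)=\infty$. If not, then $X(p)\to\infty$ and dominated convergence give

$$
\frac{h(\varepsilon\pi(p))}{X(p)}=\int_1^pm_\varepsilon(\lambda)\frac{X(\lambda)}{X(p)}\,d\lambda\to0 .
$$

By (F3), $m_\varepsilon(p)\ge\varepsilon/p$ for all large $p$, a contradiction.

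By Lemma A.1(3), there is thus a $P$, independent of $\theta$, with $F_{\varepsilon,2}(P)=\rho$. For $T\ge1/X(2)$, run at speed $\int_2^Pv_\lambda\,m_{\varepsilon,2}(\lambda)\,d\lambda$ until completion. This plan supplies $\rho$ work by time $T$, at speeds at most $\bar x=\rho X(P)$. Define $\Lambda$ and $\Delta$ as in Section A.2.

When $p(t)\ge P$, only late policies run, so emissions accrue at rate at most $\theta\varepsilon\pi(\Lambda)=\theta\varepsilon\Delta$. Inequality (2) still holds, because OPT increases with $c$. These times therefore contribute at most $\theta\varepsilon\,\mathrm{OPT}$.

When $p(t)<P$, each unit of work costs at most $Pf(\bar x)/\bar x$, which is finite because $h$ is unbounded. Hence $\mathrm{CR}\le\varepsilon\theta+O_{h,\rho,\varepsilon}(1)$. Since $\varepsilon$ is arbitrary, $\mathrm{CR}=o(\theta)$. ∎

*Proof of Theorem 4.4.* Rescale time so that $a=1$, and write $N=\ln\theta$. Then $X(\lambda)=((\lambda-1)^+/\gamma)^{1/q}$. The function $\phi$ is nondecreasing, bounded, and at least $1$. Throughout, $u=T-t$ is the remaining time.

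**Upper bound.** Set

$$
H=\frac\theta{N^{\gamma+1}},\qquad u_0^{-q}=N^{\gamma+1},\qquad u_1^{-q}=\frac HN,\qquad\sigma=\frac{\Psi}{\ln(u_0/u_1)}\sim\frac{q\Psi}N .
$$

Define a baseline progress curve $w_0(u)$ on $[u_1,u_0]$ by

$$
\int_0^{w_0(u)}\frac{dw}{\phi(w)}=\sigma\ln\frac{u_0}u .
$$

It reaches $\rho$ at $u_1$, and its speed is $y=\sigma\phi(w_0(u))/u$ almost everywhere. Set $y=0$ outside this window. The algorithm runs at speed $\max\{y,X(H/p(t))\}$.

Suppose it completes with remaining time $u_c\ge u_1$, and put $Z=c^\gamma u_c^{-q}$. By (F2), the times at which it uses the threshold speed cost at most $Hc$ in total. The baseline contributes only if $u_c<u_0$, in which case $c\le Z/N^{\gamma+1}$. Before completion, $w_0\le c$, so $\phi(w_0)\le ck(c)$. The baseline therefore costs at most

$$
\theta\int(y+y^\gamma)\le\theta\Big(c+\frac{(\sigma k(c))^\gamma}qZ\Big)\le(1+o(1))\,\frac{\theta(\sigma k(c))^\gamma}q\,Z .
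$$

To bound OPT, take $\lambda=f'(c/u_c)$. Then $\lambda=O(H/N)$, $\lambda c\le\gamma(c+Z)$, and $\lambda c-u_c\pi(\lambda)=c+Z$. For every $p\ge1$,

$$
p\pi(\lambda/p)\le\lambda X(\lambda/p)\le\lambda(\lambda/H)^{1/q}X(H/p).
$$

Before completion, $X(H/p(t))$ integrates to at most $c$. After completion, we use $p\pi(\lambda/p)\le\pi(\lambda)$. By (F2),

$$
\mathrm{OPT}\ge\lambda c-u_c\pi(\lambda)-\lambda c(\lambda/H)^{1/q}=(1-o(1))(c+Z).
$$

All estimates are uniform over inputs, and $H=o(\theta\sigma^\gamma)$. So the guarantee holds with $r=(1+o(1))\theta\sigma^\gamma/q\sim q^q\theta(\Psi/N)^\gamma$.

**Lower bound.** We may assume $T\ge\rho$ and $r=O(\theta/N^\gamma)$. Run the algorithm with $p\equiv\theta$ and $c=\rho$. Let $x(t)$ be its speed and $w(t)$ its progress. Now set

$$
u_0^{-q}=N,\qquad u_1^{-q}=2\theta,\qquad t_0=T-u_0,\qquad\hat u=\max\{u,u_1\}.
$$

First compare with the input that has $c=1$ and whose intensity drops to $1$ at $t_0$. This gives $\theta\min\{1,w(t_0)\}\le rk(1)^\gamma(1+N)$, so $w(t_0)=o(1)$.

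Next fix $t\in[t_0,T)$. For any $c\in[\max\{1,w(t)\},\rho]$, compare with the input of length $c$ whose intensity drops to $1$ at $t$. The algorithm has the same cost up to time $t$ on both inputs. Running at constant speed on $[t,T]$ or on $[0,T]$ shows that

$$
\mathrm{OPT}\le\min\{c+c^\gamma u^{-q},\,2\theta c\}\le(1+1/N)\,c^\gamma\hat u^{-q}.
$$

Let $\varepsilon'=(1+1/N)r/\theta$. Applying the guarantee and taking the infimum over $c$ gives

$$
E(t):=\int_{t_0}^tx^\gamma\le\varepsilon'M(t),\qquad\text{where }M(t)=\phi(w(t))^\gamma\,\hat u^{-q}.
$$

Since $1\le M\le\bar M:=2\theta\phi(\rho)^\gamma$,

$$
\int_{t_0}^T\frac{x^\gamma}M\,dt\le\int_0^{\varepsilon'\bar M}\frac{dE}{\max\{1,E/\varepsilon'\}}=\varepsilon'(1+\ln\bar M)\sim\frac{rN}\theta .
$$

Also $\int_{t_0}^Tdt/\hat u=1+\ln(u_0/u_1)\sim N/q$. By Hölder's inequality,

$$
\Psi-o(1)=\int_{t_0}^T\frac x{\phi(w)}\,dt\le\Big(\int_{t_0}^T\frac{x^\gamma}M\,dt\Big)^{1/\gamma}\Big(\int_{t_0}^T\frac{dt}{\hat u}\Big)^{q/\gamma}.
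$$

Raising to the power $\gamma$ gives $r\ge(1-o(1))\,q^q\theta(\Psi/N)^\gamma$.

Finally, $k\equiv1$ gives $\phi(w)=\max\{1,w\}$ and $\Psi=1+\ln\rho$. ∎

*Proof of Corollary 4.5.* Theorems 4.1, 4.2 and 4.4 with $\rho=1$ give $\alpha_h(\theta)\sim q^q\theta/\ln^\gamma\theta$. Take $k(\hat c)=A$ and $k=B$ elsewhere. By Theorem 4.4, the guarantees are achievable exactly when $\Psi\le1$.

Here $\phi(w)=\min\{B\max(1,w),A\hat c\}$ for $w\le\hat c$, and $\phi(w)=Bw$ for $w>\hat c$. Integration gives $\Psi=1/A+\ln(\rho/\hat c)/B$ if $A\hat c\le B$, and $\Psi=1/A+\ln(\rho A/B)/B$ otherwise. ∎

### A.5 Proofs for Specific Profiles

*Proof of Corollary 5.1.* The last row is Theorem 4.4 with $\rho=1$. For the others, we estimate $J(\varepsilon)$ as $\varepsilon\to0$. Each row then follows from $\alpha_h=J(\varepsilon)=\varepsilon(\theta-1)$ and $\mathrm{CR}\sim\alpha_h$.

**Bounded profiles with $I<\infty$.** Fix $x\in(0,d)$. We have $F_\varepsilon(p)\ge h(\varepsilon\pi(p))/d$ and $\pi(p)\ge xp-f(x)$. Since $\int_0^\infty(d-h)=\int_0^df$,

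$$
J(\varepsilon)\le\frac{f(x)}x+\frac{Id}{\varepsilon x}.
$$

Conversely, choose $\lambda_x$ with $X(\lambda_x)\ge x$. Lemma A.1(1) and $\pi(p)\le dp$ give $F_\varepsilon(p)\le\varepsilon\lambda_x+h(\varepsilon dp)/x$. By Fatou's lemma,

$$
\liminf_{\varepsilon\to0}\varepsilon J(\varepsilon)\ge\frac1{xd}\int_0^\infty(x-h(s))^+ds=\frac1{xd}\int_0^xf .
$$

Letting $x\uparrow d$ gives $J(\varepsilon)\sim I/\varepsilon$.

**Profiles $h(s)=1-(1+s/\nu)^{-\nu}$ with $0<\nu\le1$.** Amdahl's law is the case $\nu=1$. For $\lambda\ge1$ we have $1-X(\lambda)=\lambda^{-\nu/(\nu+1)}$, so $\pi(\lambda)\sim\lambda$. Hence $1+\varepsilon\pi(\lambda)/\nu\sim1+\varepsilon\lambda/\nu$ as $\varepsilon\to0$, uniformly in $\lambda$. Lemma A.1(1) gives

$$
1-F_\varepsilon(p)=(1+\varepsilon\pi(p)/\nu)^{-\nu}-R(p),\qquad R(p)=\int_0^pm_\varepsilon(1-X).\tag{11}
$$

Let $V=\varepsilon^{-1/(\nu+1)}$. For $p\ge1$, substituting $v=\varepsilon\lambda$ shows that

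$$
R(p)=\Theta\Big(V^{-\nu}\int_\varepsilon^{\varepsilon p}(1+v)^{-\nu-1}v^{-\nu/(\nu+1)}\,dv\Big).
$$

Thus $R(p)=O(V^{-\nu})$ for all $p$, and $R(p)=\Theta(V^{-\nu})$ for $p\ge1/\varepsilon$. So (11) reaches zero at $p=\Theta(V/\varepsilon)$.

For $\nu=1$, integrating (11) up to this point gives $\varepsilon J=(1+o(1))\ln V-O(1)$. Hence $J\sim\ln(1/\varepsilon)/(2\varepsilon)$.

For $\nu<1$, dropping $R$ gives $\varepsilon J=O(V^{1-\nu})$. For a small constant $\kappa>0$ and $p\le\kappa V/\varepsilon$, the term $R(p)$ is at most half the first term of (11). This gives the matching lower bound, so $J=\Theta(\varepsilon^{-2/(1+\nu)})$.

**Logarithmic speedup.** Here $\pi(\lambda)=\lambda\ln\lambda-\lambda+1$ and $m_\varepsilon=\varepsilon/(1+\varepsilon\pi)$ on $\lambda>1$. Fix $0<j<1\le k$. Since $m_\varepsilon\le\min\{\varepsilon,1/\pi\}$,

$$
F_\varepsilon(\varepsilon^{-k})\le\varepsilon^{1-j}+(1+o(1))\ln(k/j).
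$$

Also $m_\varepsilon(\lambda)\sim1/(\lambda\ln\lambda)$ uniformly for $\lambda\ge1/\varepsilon$. Letting $j\uparrow1$, we conclude that $F_\varepsilon(\varepsilon^{-k})\to\ln k$. Thus $J=\Omega(\varepsilon^{-k})$ for $k<e$ and $J=O(\varepsilon^{-k})$ for $k>e$. That is, $J=\varepsilon^{-e+o(1)}$. ∎

*Proof of Corollary 5.2.* The upper bound follows from Theorem 4.1 and Lemma A.1(5).

For the lower bound, fix $0<r<\theta/(1+\ln\theta)$, let $\varepsilon=r/\theta$, and take $f(x)=x+x^{1+q}$. For $\lambda>1$, the speed $x=h(\varepsilon\pi(\lambda))$ satisfies

$$
x(1+x^q)=\varepsilon qX(\lambda)^{1+q},\qquad\text{where }X(\lambda)^q=\frac{\lambda-1}{1+q}.
$$

Taking $q$-th powers shows that $x^q\to\lambda-1$ as $q\to0$. Hence $m_\varepsilon(\lambda)=\varepsilon/f'(x)\to\varepsilon/\lambda$. By bounded convergence, $F_\varepsilon(\theta)\to\varepsilon\ln\theta<1-\varepsilon$. For small $q$, Lemma A.2 therefore rules out the ratio $r$. ∎
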